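# Asymptotic Stability on a Non-Convex Feasible Set: A Short Proof of the Mitra–Ray Theorem for the Discounted Aggregative Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The long-run theory of the discounted aggregative growth model rests largely on monotonicity. If the technology is increasing and utility is strictly concave, optimal input levels move in one direction over time. They therefore converge when they are bounded, whether or not the feasible set is convex. (See Dechert and Nishimura (1983), Majumdar and Nermuth (1982) and, for non-smooth technologies, Mitra and Ray (1984) and Kamihigashi and Roy (2007).)

Once the utility function is allowed linear segments, an optimal program may oscillate forever. Mitra and Ray (1984, Theorem 6.1) identified what survives. Suppose the production function is continuous and increasing, large stocks cannot be sustained, and the utility function is continuous, increasing and concave. Then the distance from the optimal input level to the *set* of stationary optimal stocks tends to zero. This is the most general stability theorem of their paper. Sharper descriptions of optimal programs are available when utility is linear (Majumdar and Mitra (1983), Kamihigashi and Roy (2006)), but I know of no other proof of the theorem for an arbitrary concave utility function.

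The original proof has three stages. The first is an exchange lemma for optimal programs that cross. The second is a three-part lemma showing that rest points and turning points of an optimal program are stationary optimal stocks. The third, and much the longest, follows a program as it leaves and re-enters an interval free of such stocks. It introduces three auxiliary dates, eliminates the possible configurations at those dates one by one, and concludes that the program would have to be eventually monotone.

This paper keeps the first stage and replaces the other two by one observation:

> *If an optimal program leads from $x$ to $x'$ in any positive number of periods, then some stock between $x$ and $x'$ is an optimal choice at $x$.*

The observation is proved by an induction of a few lines. The theorem then follows by taking $x$ and $x'$ close to a limit point of the program, since the optimal choice is squeezed between them. No monotonicity over time has to be established, and turning points, exits and re-entries play no part.

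The exchange lemma is not new. It is essentially Lemma 6.1 of Mitra and Ray (1984), its strict form is in Dechert and Nishimura (1983), and it is an instance of the lattice argument of Topkis (1978). In continuous time, Hartl (1987) obtains monotone trajectories by splicing a path at a state that it visits twice. The observation above is similar in spirit, but it applies to a discrete path, which need never repeat a state. The contribution claimed here is this observation (Lemma 3.3) and its use. The exchange lemma and the standard dynamic programming facts are proved as well, so that nothing is taken on trust from earlier papers.

Section 2 sets out the model, under assumptions slightly weaker than those of Mitra and Ray. Section 3 contains the whole proof. Section 4, which the proof does not need, shows that the same observation bounds the number of periods spent away from the stationary optimal stocks, uniformly over bounded sets of initial stocks. It also gives an example showing that convergence cannot be expected.

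## 2. The Model

### 2 a. Technology

Production is described by a function $f:\mathbb R_+\to\mathbb R_+$ satisfying

(F.1) *$f$ is continuous and non-decreasing.*

(F.2) *For some $k>0$, $f(x)<x$ whenever $x>k$.*

A sequence $\langle x_t\rangle$ is a *feasible program* from $s\ge 0$ if

$$x_0=s,\qquad 0\le x_{t+1}\le f(x_t)\quad\text{for } t\ge 0. \tag{2.1}$$

It yields the consumption $c_{t+1}=f(x_t)-x_{t+1}$ in period $t+1$.

Fix any $K>k$ and put $X=[0,K]$. For $x\in X$ we have $f(x)\le f(K)<K$, so the inputs and consumptions of a program starting in $X$ remain in $X$. As $K$ is arbitrary, there is no loss in considering only initial stocks in $X$.

### 2 b. Preferences

Consumption is evaluated by a utility function $u:\mathbb R_+\to\mathbb R$ and a discount factor $\delta$ satisfying

(U.1) *$u$ is continuous and concave.*

(U.2) $0<\delta<1$.

The *total utility* of a feasible program is $\sum_{t\ge1}\delta^{t-1}u(c_t)$. The series converges because $u$ is bounded on $X$. Let $V(s)$ be the supremum of total utility over feasible programs from $s$, and call a program *optimal* if it attains this supremum.[^1]

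A stock $s$ is a *stationary optimal stock* if the constant sequence $(s,s,\dots)$ is a feasible and optimal program. The set of these stocks is denoted by $G$, and $d(x,G)=\inf_{y\in G}|x-y|$.

Assumptions (F.1), (F.2), (U.1) and (U.2) are in force throughout.[^2]

## 3. The Stability of Optimal Programs

### 3 a. Two Known Results

The first lemma collects the usual facts of dynamic programming. For $x\in X$, define the set of *optimal choices at $x$* by

$$h(x)=\{\,y\in[0,f(x)] : V(x)=u(f(x)-y)+\delta V(y)\,\}.$$

**Lemma 3.1:**

(i) *$V$ is continuous on $X$, and there is an optimal program from each point of $X$.*

(ii) *$V(x)\ge u(f(x)-y)+\delta V(y)$ for $x\in X$ and $0\le y\le f(x)$.*

(iii) *A feasible program is optimal if and only if $x_{t+1}\in h(x_t)$ for all $t\ge0$. In particular, $x\in G$ if and only if $x\in h(x)$.*

*Proof:* (i) The feasible programs from $s$ are exactly the sequences generated by $x_0=s$ and $x_{t+1}=\sigma_t f(x_t)$, with saving rates $\sigma=(\sigma_t)\in[0,1]^{\mathbb N}$. Total utility is a uniformly convergent series of continuous functions of $(s,\sigma)$. It is therefore uniformly continuous on the compact metrizable space $X\times[0,1]^{\mathbb N}$. So its maximum over $\sigma$ is attained and is continuous in $s$.

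(ii) The right side is the total utility of moving from $x$ to $y$ and continuing optimally.

(iii) Since $V$ is bounded on $X$, telescoping gives

$$V(x_0)-\sum_{t\ge1}\delta^{t-1}u(c_t)=\sum_{t\ge0}\delta^t\,\big[V(x_t)-u(f(x_t)-x_{t+1})-\delta V(x_{t+1})\big].$$

By (ii), each bracket is non-negative. So the left side vanishes exactly when every bracket does. ||

The second lemma says that two optimal choices which cross may be exchanged.

**Lemma 3.2 (Exchange):** *Let $y\in h(x)$ and $y'\in h(x')$, with $x\le x'$ and $y'\le y$. Then $y'\in h(x)$ and $y\in h(x')$.*

*Proof:* Since $y'\le y\le f(x)\le f(x')$, both choices are feasible at both stocks. By Lemma 3.1 (ii), $y$ is at least as good as $y'$ at $x$, and $y'$ is at least as good as $y$ at $x'$. That is,

$$u(f(x)-y')-u(f(x)-y)\;\le\;\delta\,[V(y)-V(y')]\;\le\;u(f(x')-y')-u(f(x')-y). \tag{3.1}$$

The outer terms are increments of the concave function $u$ over intervals of the same length $y-y'$, and the first interval starts no further to the right than the second. So the first term is at least as large as the last, and both inequalities in (3.1) are equalities. Thus $y$ and $y'$ are equally good at $x$, and also at $x'$. ||

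### 3 b. The Stability Theorem

Say that $y$ lies *between* $a$ and $b$ if $a\le y\le b$ or $b\le y\le a$.

**Lemma 3.3:** *If $\langle x_t\rangle$ is an optimal program and $m<n$, then $h(x_m)$ contains a point between $x_m$ and $x_n$.*

*Proof:* Fix $m$ and use induction on $n$. For $n=m+1$, the point $x_{m+1}$ will do.

Suppose $y\in h(x_m)$ lies between $x_m$ and $x_n$. If $y$ also lies between $x_m$ and $x_{n+1}$, keep it. If it does not, then

$$x_m\le x_n \ \text{ and }\ x_{n+1}<y,\qquad\text{or}\qquad x_n\le x_m\ \text{ and }\ y<x_{n+1}.$$

Either way, Lemma 3.2 applies to the choices $y\in h(x_m)$ and $x_{n+1}\in h(x_n)$. It gives $x_{n+1}\in h(x_m)$, so $x_{n+1}$ itself will do. ||

**Theorem 3.1 (Mitra and Ray):** *Under (F.1), (F.2), (U.1) and (U.2), every optimal program $\langle x_t\rangle$, from any initial stock $s\ge0$, satisfies $d(x_t,G)\to0$ as $t\to\infty$.*

*Proof:* The program is bounded, so it suffices to show that the limit $z$ of any convergent subsequence $\langle x_{t_i}\rangle$ belongs to $G$.

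By Lemma 3.3, there is $y_i\in h(x_{t_i})$ between the consecutive terms $x_{t_i}$ and $x_{t_{i+1}}$ of the subsequence. Hence $y_i\to z$. Letting $i\to\infty$ in

$$y_i\le f(x_{t_i}),\qquad V(x_{t_i})=u(f(x_{t_i})-y_i)+\delta V(y_i),$$

and using the continuity of $f$, $u$ and $V$, we get $z\in h(z)$. By Lemma 3.1 (iii), $z\in G$. ||

*Remarks:* (i) The proof shows that $G$ is non-empty, since optimal programs exist and have limit points.

(ii) Concavity of $u$ and monotonicity of $f$ serve only to prove the exchange lemma, apart from the use of monotonicity to keep programs in $X$. Lemma 3.3 and the theorem use no economics at all. They apply to every sequence with $x_{t+1}\in h(x_t)$, for any correspondence $h$ on a compact interval that has a closed graph and the exchange property. The role of $G$ is then played by the set of fixed points of $h$.

(iii) Suppose that $f$ is strictly increasing and $u$ is strictly concave. Then (3.1) is impossible when $x<x'$ and $y'<y$. A non-monotone program has dates $i<j$ such that $x_{i+1}=x_j$, with $x_i$ and $x_{j+1}$ both strictly below, or both strictly above, this common value. Its choices at dates $i$ and $j$ would cross in just the forbidden way. So optimal programs are monotone, and by Theorem 3.1 each converges to a point of $G$. This familiar argument recovers Theorem 5.1 of Mitra and Ray (1984).

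## 4. A Uniform Version of the Theorem, and an Example

### 4 a. The Time Spent Away from $G$

By Lemma 3.3, an optimal program never comes back closer to an earlier stock than the nearest optimal choice at that stock. This yields a turnpike property of the counting type.

**Theorem 4.1:** *Assume (F.1), (F.2), (U.1) and (U.2), and let $K>k$ and $\varepsilon>0$. There is a number $N$ such that every optimal program from every initial stock in $[0,K]$ has $d(x_t,G)\ge\varepsilon$ in at most $N$ periods.*

*Proof:* By the continuity of $f$, $u$ and $V$, the set

$$A=\{(x,y): x\in X,\ y\in h(x),\ d(x,G)\ge\varepsilon\}$$

is compact. By Lemma 3.1 (iii), it contains no point with $x=y$. So there is $\eta>0$ such that $|x-y|\ge\eta$ for all $(x,y)\in A$.

Let $\langle x_t\rangle$ be an optimal program starting in $X$, and suppose $d(x_m,G)\ge\varepsilon$. Lemma 3.3 gives $|x_n-x_m|\ge\eta$ for every $n>m$. Thus the inputs at any two dates with $d(x_t,G)\ge\varepsilon$ are at least $\eta$ apart. They all lie in $[0,K]$, so there are at most $N=1+K/\eta$ such dates. ||

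### 4 b. The Set of Limit Points

Mitra and Ray exhibit an optimal program of period two. The following example, which also uses linear utility, shows that the set of limit points can be much more complicated.

**Example 4.1:** Let $C$ be any non-empty closed subset of $[2,3]$, and let $D=C\cup\{0\}$. Put

$$f(x)=2x-\tfrac32\,d(x,D),\qquad u(c)=c,\qquad \delta=\tfrac12 .$$

The function $d(\cdot,D)$ has Lipschitz constant one, so $f$ is continuous and strictly increasing. Also, $f(0)=0$, and $f(x)<x$ for $x>9$. The total utility of a feasible program from $s$ is

$$f(s)+\sum_{t\ge1}\delta^{t-1}[\delta f(x_t)-x_t]=f(s)-\tfrac34\sum_{t\ge1}\delta^{t-1}d(x_t,D).$$

Zero input is always feasible, so a feasible program is optimal exactly when $x_t\in D$ for all $t\ge1$. Since $f(x)=2x$ on $D$, it follows that $G=D$.

Since $f\ge4$ on $C$, *every* sequence in $C$ is a feasible program, and hence an optimal one. Take a sequence that visits each point of a countable dense subset of $C$ infinitely often. It is an optimal program whose set of limit points is exactly $C$, which may be a finite set, an interval or a Cantor set.

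[^1]: Mitra and Ray define optimality by comparing partial sums of utilities. Since all the series converge, the two definitions agree.

[^2]: These are implied by the assumptions of Theorem 6.1 in Mitra and Ray (1984). Their further requirements that $f(0)=0$ and that $u$ be increasing are not needed. As in their theorem, no differentiability, strict concavity or $\delta$-productivity is assumed.
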